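\documentclass[11pt,a4paper]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{notation}{Notation}[section]
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{\textbf{Sharp worst-case multigrid rates for the second biharmonic problem with limited observation on uniform spline grids}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sogn and Takacs have shown that an isogeometric multigrid solver for $\beta u+\Delta^2u=f$ has contraction number $1-1/K$ with $K=O(|\log h|)$, uniformly in the spline degree $p$ and in the constant $\beta\ge0$. In optimal control with limited observation, $\beta$ is constant on an observation set and zero elsewhere. We determine the worst case of $K$ over such coefficients, for uniform grids of size $h$ on the unit square and the unit cube with $ph$ small.

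For smoothers that are equivalent to the system matrix plus $h^{-4}$ times the mass matrix, and for $\nu\le p^4$ smoothing steps, the worst case has the exact order $p^3/(\nu h)$ for every fixed cycle index. If half of the domain is observed, it has the exact order $p^4/\nu$ for the W-cycle.

For observation sets that are unions of elements of the finest grid, fixed $p$, and Gauss-Seidel smoothers with blocks of bounded size, the exact order is $h^{-2/3}$ for the V-cycle and $h^{-1/3}$ for the W-cycle. In this setting, the standard cycle converges uniformly if and only if its index is at least four, and an over-relaxed cycle converges uniformly at linear cost.
\end{abstract}

\section{Introduction}

We study how robust geometric multigrid can be for a fourth order problem in Isogeometric Analysis (IgA) whose zero-order term acts only on a part of the domain. The model problem is the following. Given $\Omega=(0,1)^d$ with $d\in\{2,3\}$, a bounded measurable coefficient $\beta\ge0$ and a function $f$, find $u$ such that
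\begin{equation}\label{eq:strong}
\beta u+\Delta^2u=f\quad\text{in }\Omega,\qquad u=\Delta u=0\quad\text{on }\partial\Omega .
\end{equation}
Robust preconditioners for elliptic optimal control problems require the solution of such problems, cf.~\cite{MNN,MST}. There, $\beta=\beta_0\chi_\omega$, where $\beta_0$ is the reciprocal of the regularization parameter and $\chi_\omega$ is the characteristic function of the observation set $\omega$.

We discretize with tensor product splines of degree $p$ and maximum smoothness on $L+1$ nested uniform grids, the finest of which has size $h=2^{-L}$. We write the contraction number of a multigrid cycle as $1-1/K$. For full observation, that is, for constant $\beta$, Sogn and Takacs \cite{ST} have proven $K\le CL$ with $C$ independent of $p\ge3$ and $\beta$. They use the subspace corrected mass smoother from \cite{HT} and the theory of Bramble et al.~\cite{BPWX}. For the Gauss-Seidel smoother, they obtain the same bound with a constant that depends on $p$. They mention limited observation, but do not analyze it. Mardal, Sogn and Takacs \cite{MST} pose the problem of finding a multigrid method that is robust in the grid size, the degree, the model parameters and the observation set.

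The other results known to us concern more favorable situations. Kolev, Xu and Zhu \cite{KXZ} analyze second order problems with a discontinuous zero-order coefficient whose jumps are resolved by the coarsest grid. Kornhuber and Yserentant \cite{KY} treat second order problems on domains that the coarse grids do not resolve. For higher order problems, Keeling and Haase \cite{KH} prove multigrid convergence and explore the influence of the support of the data by one-dimensional calculations. Good V-cycle rates for boundary observation are reported in \cite{MNN}. We are not aware of earlier lower bounds for \eqref{eq:strong}, or of sharp upper bounds that are uniform in $\omega$.

In this paper, we show that the estimate from \cite{ST} does not extend to limited observation, and we find the estimates that replace it. Throughout, $ph$ is smaller than an absolute constant.

First, we consider \emph{mass-type smoothers}. They are spectrally equivalent to the matrix $X_\ell=\A_\ell+h_\ell^{-4}\mathcal M_\ell$ on which the analysis in \cite{ST} is built. For $\nu\le p^4$ smoothing steps and any fixed cycle index $r$, we prove
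\[
\sup_{\beta_0,\,\omega}K\simeq\frac{p^3}{\nu h},
\]
with constants independent of $p$, $\nu$ and $h$. It does not help to let the constant $C$ depend on $\omega$: for each $p$, a single open set attains this order on all fine grids, up to a factor $L^2$. Robustness in the degree is lost even if $\omega$ is one half of $\Omega$. In that case, the supremum over $\beta_0$ has the order $p^4/\nu$ for $r\ge2$.

Second, we assume that $\omega$ is a union of elements of the finest grid, and we fix $p$ and $\nu$. We consider Gauss-Seidel smoothers with possibly overlapping blocks of bounded size, like those in \cite{ST,MST,RRG}. For each of them, we prove
\[
\sup_{\beta_0,\,\omega}K\simeq\max\{1,(4/r)^{L/3}\}.
\]
This is $h^{-2/3}$ for the V-cycle and $h^{-1/3}$ for the W-cycle. The order is attained by an oblique row of elements with $\beta_0=h^{-3}$. In the same setting, a cycle with three recursive calls, two of them over-relaxed, converges uniformly and has linear cost. This settles the dependence on $h$, $\beta_0$ and $\omega$ in the question from \cite{MST} for the operator \eqref{eq:strong} and such sets $\omega$. It does not settle the dependence on $p$.

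The loss in $h$ is caused by locking, a phenomenon that is familiar from other parameter dependent problems, cf.~\cite{Sch}. A fine grid spline can vanish on a surface and cross it with nonzero slope, while the corrections available to the solver can only vanish there together with their gradients. The main tool for the matching upper bounds is an estimate for the gradient of a function near its own zero set, which needs no regularity of that set.

We proceed as follows. Section~\ref{sec:model} fixes the discretization. In Section~\ref{sec:mg}, we describe the cycles and give abstract upper and lower bounds for $K$. The approximation error estimates are derived in Section~\ref{sec:approx}. They are combined with the properties of the smoothers in Section~\ref{sec:smoothers}. Section~\ref{sec:lower} contains the examples and the two-sided results.

\section{Model problem and its discretization}\label{sec:model}

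\subsection{The biharmonic model problem}

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L^2(\Omega)$. For a set $D$, we write $\|\cdot\|_D$ for the norm of $L^2(D)$, and we define
\[
\mu(D):=\int_D\beta,\qquad \|u\|_{\beta,D}^2:=\int_D\beta u^2,\qquad \|u\|_\beta:=\|u\|_{\beta,\Omega}.
\]
The variational form of \eqref{eq:strong} is posed in $V:=H^2(\Omega)\cap H^1_0(\Omega)$ with
\[
a(u,v):=(\Delta u,\Delta v)+(\beta u,v),\qquad\|u\|_\A^2:=a(u,u).
\]
It is well known, cf.~\cite{Gr}, that there is a constant $c$ with
\begin{equation}\label{eq:H2}
\|\nabla^2u\|=\|\Delta u\|\quad\text{and}\quad\|u\|+\|\nabla u\|\le c\|\Delta u\|\qquad\forall\,u\in V .
\end{equation}
Since $d\le3$, the functions in $V$ are continuous on $\overline\Omega$.

\subsection{Discretization}

For $\ell=0,\dots,L$, let $\T_\ell$ be the partition of $\overline\Omega$ into closed cubes (elements) of side $h_\ell:=2^{-\ell}$. Let $V_\ell\subset V$ be the space of tensor product splines of degree $p\ge2$ and smoothness $C^{p-1}$ on $\T_\ell$ that vanish on $\partial\Omega$. We set $h:=h_L$ and always assume $ph\le1/16$. We call $\beta$ \emph{resolved} if it is constant in the interior of each element of $\T_L$.

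\begin{notation}
We write $A\lesssim B$ if $A\le cB$, where $c$ depends only on $d$, the type of the cycle and the constant $c_S$ in \eqref{eq:mass}. We write $A\lesssim_pB$ if $c$ may also depend on $p$, the number of smoothing steps $\nu$ and the block size $b$. These constants never depend on $L$ or $\beta$. The symbols $\simeq$ and $\simeq_p$ denote two-sided estimates.
\end{notation}

The basis of $V_\ell$ consists of those tensor product B-splines $B_i$ on open knot vectors that vanish on $\partial\Omega$. We refer to \cite{dB} for their standard properties. Local linear independence and scaling give
\begin{equation}\label{eq:stab}
h_\ell^d\sum_{i:\,T\subset\supp B_i}w_i^2\lesssim_p\|w\|_T^2\qquad\forall\,w=\sum_iw_iB_i\in V_\ell,\quad T\in\T_\ell .
\end{equation}
We use Schoenberg's operator $\Pi_\ell g:=\sum_ig(\xi_i)B_i$, where the $\xi_i$ are the Greville points. On the length scale $ph_\ell$, it is robust in the degree.

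\begin{lemma}\label{lem:schoenberg}
Let $g\in C^2(\overline\Omega)$ vanish on $\partial\Omega$, let $x$ be an interior point of an element of $\T_\ell$, and let $U:=\{z\in\overline\Omega:|z-x|_\infty\le ph_\ell\}$. Then
\[
|\Pi_\ell g(x)|\le\max_U|g|,\qquad
(ph_\ell)^{-2}|(g-\Pi_\ell g)(x)|+|\Delta\Pi_\ell g(x)|\lesssim\max_U|\nabla^2g| .
\]
\end{lemma}
\begin{proof}
Since $g=0$ on $\partial\Omega$, we may include the boundary B-splines in the sum. Then the $B_i$ form a nonnegative partition of unity, $\sum_i\xi_iB_i(x)=x$, and $B_i(x)\ne0$ implies $\xi_i\in U$. Together with Taylor's formula, this gives the bounds for $\Pi_\ell g$ and $g-\Pi_\ell g$.

In one variable, with knots $t_i$ and $\xi_i=(t_{i+1}+\dots+t_{i+p})/p$, the differentiation formula for B-splines yields
\[
(\Pi_\ell g)''=\sum_i\frac{(p-1)(\xi_i-\xi_{i-2})}{t_{i+p-1}-t_i}\;g[\xi_{i-2},\xi_{i-1},\xi_i]\;B_{i,p-2}.
\]
Here, $B_{i,p-2}$ has degree $p-2$, and only terms with $t_{i+p-1}-t_i\ge h_\ell$ occur. Because $p(\xi_i-\xi_{i-2})\le2(t_{i+p-1}-t_i)+2h_\ell$, the fraction is at most $4$. So, $|(\Pi_\ell g)''(x)|\le2\max_U|g''|$. In several variables, $\partial_k^2\Pi_\ell g(x)$ is a convex combination of such univariate expressions.
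\end{proof}

\section{The multigrid solver}\label{sec:mg}

\subsection{The multigrid framework}

As in \cite{ST}, we use the canonical embeddings, Galerkin coarse grid matrices and a direct solver on level $0$. Let $P_\ell$ be the $a$-orthogonal projector onto $V_\ell$. Let $S_\ell:V_\ell\to V_\ell$ be the error propagation operator of the complete pre-smoothing, with $\|S_\ell\|_\A<1$. Post-smoothing is given by its $a$-adjoint $S_\ell^*$. The error propagation operator of one cycle is defined by $E_0:=0$ and
\begin{equation}\label{eq:cycle}
E_\ell:=S_\ell^*\big(I-P_{\ell-1}+q(E_{\ell-1})P_{\ell-1}\big)S_\ell,\qquad\ell=1,\dots,L.
\end{equation}
We consider two choices of the polynomial $q$, and we set $\gamma:=q'(1)$.
\begin{itemize}
\item The \emph{standard cycle} with index $r\in\mathbb N$ has $q(s)=s^r$ and $\gamma=r$. It is the V-cycle for $r=1$ and the W-cycle for $r=2$.
\item The \emph{over-relaxed cycle} makes three recursive calls and doubles the updates from the first two. It has $q(s)=s(2s-1)^2$ and $\gamma=5$. The use of such polynomials goes back to Axelsson and Vassilevski \cite{AV}.
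\end{itemize}
For $s\in[0,1)$, we have $0\le q(s)<1$. From $s^r\le(1+r(1-s))^{-1}$ and from $1-s(2s-1)^2=(1-s)(1+4s^2)$, we obtain
\begin{equation}\label{eq:q}
\frac1{1-q(s)}\le\frac1{\gamma(1-s)}+2\qquad\forall\,s\in[0,1).
\end{equation}
By induction, $E_\ell$ is self-adjoint with respect to $a$, and its spectrum lies in $[0,1)$. The quantity of interest is
\[
K:=\big(1-\|E_L\|_\A\big)^{-1}.
\]

\subsection{Abstract convergence framework}

The upper bound is a variant of the regularity-free estimates from \cite{BPWX,XZ} that keeps track of the repeated visits to the coarse grids.

\begin{theorem}\label{thm:absup}
Let $\delta_\ell(e):=\|e\|_\A^2-\|S_\ell e\|_\A^2$, and let $\tn{\cdot}_\ell$ be norms on $V_\ell$. Assume the following.
\begin{itemize}
\item \emph{Smoother properties.} For $\ell=1,\dots,L$ and all $e,w\in V_\ell$,
\begin{equation}\label{eq:smo}
\|e-S_\ell e\|_\A^2\le C_0\,\delta_\ell(e)\quad\text{and}\quad a(e,w)^2\le\delta_\ell(e)\,\tn{w}_\ell^2 .
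\end{equation}
\item \emph{Approximation property.} For each $u\in V_L$, there are $v_\ell\in V_\ell$ with $v_0=0$, $v_L=u$ and
\[
\sum_{\ell=1}^L\gamma^{\ell-L}\big(\tn{v_\ell-v_{\ell-1}}_\ell^2+\|v_{\ell-1}\|_\A^2\big)\le C_1\|u\|_\A^2 .
\]
\end{itemize}
Then $K\le(2C_0+2)C_1$.
\end{theorem}
\begin{proof}
For $v\in V_\ell$, define
\[
N_\ell(v):=a((I-E_\ell)^{-1}v,v)=\sup_{0\ne e\in V_\ell}\frac{a(e,v)^2}{a((I-E_\ell)e,e)} .
\]
Let $e\in V_\ell$, $z:=P_{\ell-1}S_\ell e$ and $\delta':=a((I-q(E_{\ell-1}))z,z)$. By \eqref{eq:cycle}, we have $a((I-E_\ell)e,e)=\delta_\ell(e)+\delta'$. We split
\[
a(e,v_\ell)=a(e,v_\ell-v_{\ell-1})+a(e-S_\ell e,v_{\ell-1})+a(z,v_{\ell-1}).
\]
By \eqref{eq:smo}, the first two terms are bounded by $\delta_\ell(e)^{1/2}(\tn{v_\ell-v_{\ell-1}}_\ell+C_0^{1/2}\|v_{\ell-1}\|_\A)$. By \eqref{eq:q}, the square of the last term is at most $\delta'(\gamma^{-1}N_{\ell-1}(v_{\ell-1})+2\|v_{\ell-1}\|_\A^2)$. The Cauchy-Schwarz inequality gives
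\[
N_\ell(v_\ell)\le2\tn{v_\ell-v_{\ell-1}}_\ell^2+(2C_0+2)\|v_{\ell-1}\|_\A^2+\gamma^{-1}N_{\ell-1}(v_{\ell-1}).
\]
We iterate this estimate and use $K=\sup_uN_L(u)/\|u\|_\A^2$.
\end{proof}

The lower bound is a dual form of the known comparison between multiplicative and additive subspace correction, cf.~\cite{GO}.

\begin{theorem}\label{thm:abslow}
Let $W_1,\dots,W_n\subset V_L$ be subspaces with norms $\|\cdot\|_j$. Assume that, for every $e_0\in V_L$, the error $e_n=E_Le_0$ is obtained by steps
\begin{equation}\label{eq:steps}
e_j=e_{j-1}-w_j,\qquad w_j\in W_j,\qquad\|w_j\|_j^2\le\|e_{j-1}\|_\A^2-\|e_j\|_\A^2 .
\end{equation}
Then, for all linear functionals $F$ on $V_L$ and all $u\in V_L$,
\[
F(u)^2\le4K\,\|u\|_\A^2\,\Theta,\qquad\text{where}\quad\Theta:=\sum_{j=1}^n\sup_{0\ne w\in W_j}\frac{F(w)^2}{\|w\|_j^2}.
\]
\end{theorem}
\begin{proof}
Choose $e_0$ with $a(e_0,\cdot)=F$. Let $w:=\sum_jw_j$ and $\delta:=\|e_0\|_\A^2-\|e_n\|_\A^2$. Then $\sum_j\|w_j\|_j^2\le\delta$ and
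\[
\delta=2F(w)-\|w\|_\A^2\le2\sum_jF(w_j)\le2\,\Theta^{1/2}\delta^{1/2}.
\]
So, $\delta\le4\Theta$. The claim follows from $\delta\ge\|e_0\|_\A^2/K$ and $|F(u)|\le\|e_0\|_\A\|u\|_\A$.
\end{proof}

\begin{remark}\label{rem:steps}
Fix $k<L$. Unrolling \eqref{eq:cycle} shows that a standard cycle consists of $r^{L-\ell}$ pre- and post-smoothings on each level $\ell>k$ and of $r^{L-k}$ complete cycles on level $k$. A complete cycle subtracts $w=(I-E_k)P_ke$ from the current error $e$. The operator $(I-E_k)P_k$ is self-adjoint with spectrum in $[0,1]$. Hence, this is a step \eqref{eq:steps} with the space $V_k$ and the norm $\|\cdot\|_\A$.
\end{remark}

\section{Approximation error estimates}\label{sec:approx}

\subsection{Approximation by truncated splines}

We approximate by splines that vanish wherever the zero-order term dominates. Truncated coarse spaces have been used in \cite{KY}. The classification of cubes by the mass of the coefficient is borrowed from the theory of Schr\"odinger operators, cf.~\cite{Fe}.

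Let $\ell_0:=\lceil\log_2p\rceil<L$. For $\ell\ge\ell_0$, we call the elements of $\T_{\ell-\ell_0}$ the \emph{macro elements} of level $\ell$. Their side $H_\ell:=2^{\ell_0-\ell}$ satisfies $ph_\ell\le H_\ell<2ph_\ell$. A macro element $D$ is \emph{heavy} if
\[
m(D):=H_\ell^{4-d}\mu(D)\ge1 .
\]
Let $\mathcal H_\ell$ be the set of heavy macro elements of level $\ell$, and let $Z_\ell$ be their union. Since $d\le3$, the parent $D'$ of $D$ satisfies $m(D')\ge2m(D)$. This shows $Z_\ell\subset Z_{\ell-1}$. It also shows that, for almost every $x$, the numbers $1/m(D)$ with heavy $D\ni x$ add up to at most $2$. Therefore,
\begin{equation}\label{eq:packing}
\sum_{\ell=\ell_0}^{L}G_\ell(u)\le2\|u\|_\beta^2,\qquad\text{where}\quad G_\ell(u):=\sum_{D\in\mathcal H_\ell}\frac{\|u\|_{\beta,D}^2}{m(D)} .
\end{equation}
On level $\ell$, let $Y^{(j)}$ be the set of points of $\overline\Omega$ whose distance to $Y$ in the maximum norm is at most $jH_\ell$. The boxes $D^*:=D^{(6)}$ have edge lengths between $H_\ell$ and $13H_\ell$, and their overlap is bounded. The cost of the truncation is measured by
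\[
J_\ell(u):=H_\ell^{-4}\sum_{D\in\mathcal H_\ell}\|u\|_{D^*}^2 .
\]

\begin{theorem}\label{thm:cut}
For $u\in V$ and $\ell\ge\ell_0$, there is $v_\ell\in V_\ell$ with $v_\ell=0$ on $Z_\ell$ and
\[
H_\ell^{-4}\|u-v_\ell\|^2+\|v_\ell\|_\A^2\lesssim\|u\|_\A^2+J_\ell(u).
\]
For $\ell=\ell_0$, we can take $v_\ell=0$.
\end{theorem}
\begin{proof}
The last statement follows from \eqref{eq:H2} and $H_{\ell_0}=1$. Now let $\ell>\ell_0$, $H:=H_\ell$ and $Z:=Z_\ell$. We extend $u$ to a function in $H^2_{\rm loc}(\mathbb R^d)$ that is odd and $2$-periodic in each variable. Let $\bar u$ be its convolution with $H^{-d}\varphi(\cdot/H)$, where $\varphi\in C_c^\infty((-1,1)^d)$ is even in each variable and has integral one. Then $\bar u=0$ on $\partial\Omega$.

The convolution preserves affine functions. So, for each macro element $D$, the embedding $H^2\subset L^\infty$, the Bramble-Hilbert lemma and the Cauchy-Schwarz inequality give the following bounds on $D^{(1)}$:
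\begin{align*}
H^{-4}|u-\bar u|^2+|\nabla^2\bar u|^2&\lesssim H^{-d}\|\nabla^2u\|_{D^{(2)}}^2,\\
H^{2j}|\nabla^j\bar u|^2&\lesssim H^{-d}\|u\|_{D^{(2)}}^2\qquad\text{for }j=0,1,2 .
\end{align*}
Here, the contributions from outside of $\Omega$ have been reflected back into $D^{(2)}$.

Let $\eta$ be a smooth function with $\eta=0$ on $Z^{(1)}$, $\eta=1$ on $\overline\Omega\setminus Z^{(2)}$ and $|\nabla^j\eta|\lesssim H^{-j}$ for $j=0,1,2$. We set $g:=\eta\bar u$ and $v_\ell:=\Pi_\ell g$. By Lemma~\ref{lem:schoenberg}, $v_\ell=0$ on $Z$. For each $D$, we have $g=\bar u$ on $D^{(1)}$ or $D^{(2)}\subset Z^{(6)}$. In both cases,
\[
H^{-4}|u-g|^2+|\nabla^2g|^2\lesssim H^{-d}\varepsilon_D\quad\text{on }D^{(1)},\qquad
\varepsilon_D:=\|\nabla^2u\|^2_{D^{(2)}}+H^{-4}\|u\|^2_{D^{(2)}\cap Z^{(6)}} .
\]
Lemma~\ref{lem:schoenberg} yields $H^{-4}|u-v_\ell|^2+|\Delta v_\ell|^2\lesssim H^{-d}\varepsilon_D$ on $D$. Since $\sum_D\varepsilon_D\lesssim\|\Delta u\|^2+J_\ell(u)$, integration gives the bounds for $\|u-v_\ell\|$ and $\|\Delta v_\ell\|$. Finally, $\mu(D)<H^{d-4}$ for $D\notin\mathcal H_\ell$, which implies
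\[
\|v_\ell\|_\beta^2\le2\|u\|_\beta^2+2\sum_{D\notin\mathcal H_\ell}\mu(D)\max_D|u-v_\ell|^2\lesssim\|u\|_\beta^2+\sum_D\varepsilon_D .\qedhere
\]
\end{proof}

\subsection{Estimates for the cost of the truncation}

Let $D\in\mathcal H_\ell$ and $H:=H_\ell$. A point $z\in D$ at which $|u|$ is minimal satisfies $H^{d-4}u(z)^2\le\|u\|_{\beta,D}^2$. We bound the oscillation of $u$ on $D^*$ by the embedding $H^2\subset L^\infty$ and the Poincar\'e inequality. This gives
\begin{equation}\label{eq:point}
H^{-4}\|u\|_{D^*}^2\le c_0\big(\|u\|_{\beta,D}^2+H^{-2}\|\nabla u\|_{D^*}^2+\|\nabla^2u\|_{D^*}^2\big)
\end{equation}
with $c_0$ depending only on $d$. Summation only gives $J_\ell(u)\lesssim H^{-2}\|u\|_\A^2$. The next lemma gains one power of $H$, whatever the shape of $Z_\ell$ is.

\begin{lemma}\label{lem:nodal}
For $u\in V$, $t>0$ and $i=1,\dots,d$, we have
\[
\int_{\{|u|\le t|\partial_iu|\}}|\partial_iu|^2\le6t\,\|\partial_iu\|\,\|\partial_i^2u\| .
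\]
\end{lemma}
\begin{proof}
Let $\Phi(s,\sigma):=s\sigma|\sigma|(s^2+t^2\sigma^2)^{-1/2}$ and $\Phi(0,0):=0$. This function is positively homogeneous of degree two and belongs to $C^1(\mathbb R^2)$. It satisfies
\[
\sigma\,\partial_s\Phi=\frac{t^2|\sigma|^5}{(s^2+t^2\sigma^2)^{3/2}}\ge0,\qquad
|\partial_\sigma\Phi|=\frac{|s\sigma|(2s^2+t^2\sigma^2)}{(s^2+t^2\sigma^2)^{3/2}}\le2|\sigma| .
\]
On almost every line in direction $x_i$, the function $u$ belongs to $H^2(0,1)\cap H^1_0(0,1)$. So, $\Phi(u,u')$ is absolutely continuous and vanishes at both ends. Integrating its derivative, we obtain
\[
\int_0^1u'\,\partial_s\Phi(u,u')=-\int_0^1u''\,\partial_\sigma\Phi(u,u')\le2\int_0^1|u'||u''| .
\]
The integrand on the left is nonnegative, and it is at least $|u'|^2/(3t)$ where $|u|\le t|u'|$. Integration over the remaining variables finishes the proof.
\end{proof}

\begin{theorem}\label{thm:Jgen}
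For every coefficient $\beta$, all $u\in V$ and $\ell\ge\ell_0$, we have $J_\ell(u)\lesssim H_\ell^{-1}\|u\|_\A^2$.
\end{theorem}
\begin{proof}
Let $H:=H_\ell$, $t:=(2dc_0)^{1/2}H$ and $Y_i:=\{|u|\le t|\partial_iu|\}$. Outside of $Y_i$, we have $c_0H^{-2}|\partial_iu|^2\le H^{-4}u^2/(2d)$. So, these parts of the gradient term can be absorbed in the left-hand side of \eqref{eq:point}. Summation over $D$ gives
\[
J_\ell(u)\lesssim\|u\|_\A^2+H^{-2}\sum_{i=1}^d\|\partial_iu\|_{Y_i}^2 .
\]
Lemma~\ref{lem:nodal}, \eqref{eq:H2} and $H\le1$ yield the result.
\end{proof}

If $\beta$ is piecewise constant, then the zero-order term also gives some control of the gradient.

\begin{theorem}\label{thm:Jres}
Let $\ell\ge\ell_0$ and let $\beta$ be constant on each element of $\T_k$, where $\rho:=h_k\le H_\ell$. Then
\[
J_\ell(u)\lesssim\frac{H_\ell}{\rho}\,\|u\|_\A^2+\frac{H_\ell^2}{\rho^2}\,G_\ell(u)\qquad\forall\,u\in V .
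\]
\end{theorem}
\begin{proof}
Let $H:=H_\ell$ and $D\in\mathcal H_\ell$. Among the elements $T\in\T_k$ in $D$, we choose one for which $\|u\|_T$ is minimal. Then $\rho^{-d}\|u\|_T^2\le\|u\|_{\beta,D}^2/\mu(D)$. Let $\mathbf g$ be the mean of $\nabla u$ over $D^*$. H\"older's inequality and the Sobolev-Poincar\'e inequality give
\[
\rho^{-d}\|\nabla u-\mathbf g\|_T^2\le\rho^{-d/3}\|\nabla u-\mathbf g\|_{L^6(D^*)}^2\lesssim(H/\rho)^{d/3}H^{2-d}\|\nabla^2u\|_{D^*}^2 .
\]
Moreover, $\|\nabla u\|_T^2\lesssim\rho^{-2}\|u\|_T^2+\rho^2\|\nabla^2u\|_T^2$. These estimates bound $|\mathbf g|^2=\rho^{-d}\|\mathbf g\|_T^2$, and we obtain
\begin{align*}
H^{-2}\|\nabla u\|_{D^*}^2&\lesssim H^{d-2}|\mathbf g|^2+\|\nabla^2u\|_{D^*}^2\\
&\lesssim\frac{H^2}{\rho^2}\frac{\|u\|_{\beta,D}^2}{m(D)}+\big((H/\rho)^{d-2}+(H/\rho)^{d/3}\big)\|\nabla^2u\|_{D^*}^2 .
\end{align*}
Both exponents in the last term are at most one. We insert this into \eqref{eq:point} and sum over $D$.
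\end{proof}

\section{The smoothers and the upper bounds}\label{sec:smoothers}

\subsection{Mass-type smoothers and block Gauss-Seidel smoothers}

Let $\A_\ell$ and $\mathcal M_\ell$ be the matrices of $a(\cdot,\cdot)$ and $(\cdot,\cdot)$ on $V_\ell$. A \emph{mass-type smoother} has the form $S_\ell=(I-L_\ell^{-1}\A_\ell)^\nu$ with $\nu\ge1$. Here, the matrix $L_\ell$ includes the damping parameter, is symmetric, and satisfies
\begin{equation}\label{eq:mass}
\A_\ell\le L_\ell\qquad\text{and}\qquad c_S^{-1}h_\ell^{-4}\mathcal M_\ell\le L_\ell\le c_S(\A_\ell+h_\ell^{-4}\mathcal M_\ell).
\end{equation}
The first and the last inequality correspond to the smoother condition in \cite[Lemma~3.1]{ST}. The middle one excludes direct solvers and is only used for the lower bounds. For constant $\beta$ and $p\ge3$, the suitably damped subspace corrected mass smoother satisfies \eqref{eq:mass}, by its construction and \cite[Theorems~4.4 and~5.2]{ST}. For arbitrary $\beta$, the choice $L_\ell=X_\ell=\A_\ell+h_\ell^{-4}\mathcal M_\ell$ is admissible. We do not claim that it can be inverted cheaply.

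A \emph{block Gauss-Seidel smoother} with block size $b$ is given by a family of distinct subspaces $W\subset V_\ell$, the blocks. Each block is spanned by B-splines whose supports lie in a common cube of side $bh_\ell$, and each basis function belongs to at least one block. The smoother solves the residual equation exactly on the blocks, in any order. Each block is visited at least once and at most $\nu$ times. This includes the symmetric Gauss-Seidel smoother and overlapping multiplicative Schwarz smoothers.

\begin{lemma}\label{lem:smoothers}
\begin{enumerate}
\item[(a)] A mass-type smoother satisfies \eqref{eq:smo} with $C_0=1$ and $\tn{w}_\ell^2\lesssim\|w\|_\A^2+\nu^{-1}h_\ell^{-4}\|w\|^2$. Each of its steps satisfies \eqref{eq:steps} with the space $V_\ell$ and the norm $c_S^{-1/2}h_\ell^{-2}\|\cdot\|$.
\item[(b)] A block Gauss-Seidel smoother satisfies \eqref{eq:smo} with $C_0\lesssim_p1$ and
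\begin{equation}\label{eq:diag}
\tn{w}_\ell^2\lesssim_p\sum_{T\in\T_\ell}\big(h_\ell^{-4}+h_\ell^{-d}\mu(T)\big)\|w\|_T^2 .
\end{equation}
Each solve on a block $W$ satisfies \eqref{eq:steps} with the space $W$ and the norm $\|\cdot\|_\A$.
\end{enumerate}
In particular, $\|S_\ell\|_\A<1$ in both cases.
\end{lemma}
\begin{proof}
(a) The operator $R:=L_\ell^{-1}\A_\ell$ is self-adjoint with respect to $a$, and its spectrum lies in $(0,1]$. Hence $(I-S_\ell)^2\le I-S_\ell^2$, which gives $C_0=1$. We choose $\tn{w}_\ell^2:=a((I-S_\ell^2)^{-1}w,w)$. By \eqref{eq:q} with $q(s)=s^{2\nu}$, this is at most $2\|w\|_\A^2+(2\nu)^{-1}\|w\|_{L_\ell}^2$. A single step with correction $w$ reduces the squared energy norm by $2\|w\|_{L_\ell}^2-\|w\|_\A^2\ge\|w\|_{L_\ell}^2$. Both statements now follow from \eqref{eq:mass}.

(b) Let $z_1,z_2,\dots$ be the successive corrections, starting from the error $e$. They are $a$-orthogonal projections of the current errors. This gives the last statement and $\delta_\ell(e)=\sum_j\|z_j\|_\A^2$. The overlap of their supports is bounded in terms of $p$, $b$ and $\nu$, so $C_0\lesssim_p1$.

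For each $B_i$, there is a $j$ with $a(e-z_1-\dots-z_j,B_i)=0$. Thus $|a(e,B_i)|/\|B_i\|_\A$ is at most the sum of the $\|z_n\|_\A$ over the blocks that overlap $\supp B_i$. This implies $\sum_ia(e,B_i)^2/\|B_i\|_\A^2\lesssim_p\delta_\ell(e)$. So, we can choose $\tn{w}_\ell^2$ as a multiple of $\sum_iw_i^2\|B_i\|_\A^2$. Now \eqref{eq:diag} follows from $\|B_i\|_\A^2\lesssim_ph_\ell^{d-4}+\mu(\supp B_i)$ and \eqref{eq:stab}.
\end{proof}

\subsection{The upper bounds}

The results of this subsection hold for both types of cycles. Given $u\in V_L$, we set $v_L:=u$ and $v_\ell:=0$ for $\ell\le\ell_0$. For $\ell_0<\ell<L$, we take $v_\ell$ from Theorem~\ref{thm:cut}. Let $w_\ell:=v_\ell-v_{\ell-1}$. Since $h_\ell^{-1}\le4pH_{\ell-1}^{-1}$, the triangle inequality gives
\begin{equation}\label{eq:decomp}
\sum_{\ell=1}^L\gamma^{\ell-L}\Big(\frac{\|w_\ell\|^2}{(ph_\ell)^4}+\|w_\ell\|_\A^2+\|v_{\ell-1}\|_\A^2\Big)
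\lesssim\Xi(u):=\sum_{\ell=\ell_0}^{L-1}\gamma^{\ell-L}\big(\|u\|_\A^2+J_\ell(u)\big).
\end{equation}

\begin{theorem}\label{thm:upmass}
Consider a mass-type smoother with $\nu\le p^4$. For every coefficient $\beta$, we have $K\lesssim p^3/(\nu h)$. If $\beta$ is constant on each element of $\T_1$ and $\gamma\ge2$, then $K\lesssim p^4/\nu$.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:absup}, Lemma~\ref{lem:smoothers}(a) and \eqref{eq:decomp} give $K\lesssim(p^4/\nu)\sup_u\Xi(u)/\|u\|_\A^2$. By Theorem~\ref{thm:Jgen}, we have $\Xi(u)\lesssim\sum_\ell H_\ell^{-1}\|u\|_\A^2\lesssim(ph)^{-1}\|u\|_\A^2$.

In the second case, we use Theorem~\ref{thm:Jgen} for $\ell=\ell_0$, and Theorem~\ref{thm:Jres} with $\rho=H_\ell$ for $\ell>\ell_0$. This gives $J_\ell(u)\lesssim\|u\|_\A^2$ for all $\ell$, and so $\Xi(u)\lesssim\|u\|_\A^2$.
\end{proof}

\begin{theorem}\label{thm:upres}
Let $\beta$ be resolved. For a block Gauss-Seidel smoother or a mass-type smoother, we have $K\lesssim_p\max\{1,(4/\gamma)^{L/3}\}$.
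\end{theorem}
\begin{proof}
First, we show $\tn{w_\ell}_\ell^2\lesssim_ph_\ell^{-4}\|w_\ell\|^2+\|w_\ell\|_\A^2$. For mass-type smoothers, this is Lemma~\ref{lem:smoothers}(a). For block smoothers, we use \eqref{eq:diag}. If $\ell=L$, its right-hand side equals $h^{-4}\|w_L\|^2+\|w_L\|_\beta^2$ because $\beta$ is resolved. If $\ell_0<\ell<L$, then $w_\ell$ vanishes on $Z_\ell$, since $Z_\ell\subset Z_{\ell-1}$. All other elements $T\in\T_\ell$ satisfy $\mu(T)<H_\ell^{d-4}\le h_\ell^{d-4}$, which proves the claim.

Theorem~\ref{thm:absup} and \eqref{eq:decomp} now give $K\lesssim_p\sup_u\Xi(u)/\|u\|_\A^2$. With $j:=L-\ell$, Theorems~\ref{thm:Jgen} and~\ref{thm:Jres} state that
\[
J_\ell(u)\lesssim2^{L-j}\|u\|_\A^2\qquad\text{and}\qquad J_\ell(u)\lesssim_p2^j\|u\|_\A^2+4^jG_\ell(u).
\]
For $\gamma\ge4$, the second estimate and \eqref{eq:packing} yield $\Xi(u)\lesssim_p\|u\|_\A^2$. For $\gamma\le3$, we use both estimates and obtain
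\[
\Xi(u)\lesssim_p\sum_{j=1}^L\gamma^{-j}\min\{2^{L-j},4^j\}\,\|u\|_\A^2\lesssim(4/\gamma)^{L/3}\|u\|_\A^2 ,
\]
because the terms grow geometrically up to $j=L/3$ and decay geometrically afterwards.
\end{proof}

\section{The lower bounds and the overall convergence results}\label{sec:lower}

All lower bounds refer to the standard cycle. We write $x=(x',y)$ with $y=x_d$ and set $Q:=(\frac14,\frac34)^{d-1}$. We fix $\Psi\in C_c^\infty((0,1)^{d-1})$ with $\Psi=1$ on $[\frac18,\frac78]^{d-1}$, and $\zeta\in C_c^\infty(-\frac34,\frac34)$ with $\zeta=1$ on $[-\frac12,\frac12]$.

\subsection{Splines that vanish on a knot span}

The powers of $p$ in the lower bounds have the following source: a spline that vanishes on one knot span stays small on a number of knot spans proportional to $p$. The proof is a weighted, local version of the induction that is used in \cite{TT} for the robust inverse inequality.

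\begin{lemma}\label{lem:frozen}
There is an absolute constant $\theta\in(0,\frac12]$ with the following property. Let $R:=ph_\ell$ and let $v$ be a univariate $C^{p-1}$ spline of degree $p\ge2$ on $(z-R,z+R)$ with knots in $z+h_\ell\mathbb Z$. If $v$ vanishes on a knot span adjacent to $z$, then
\[
\|v\|_{(z-\theta R,z+\theta R)}\le\tfrac12\theta^{3/2}\|v\|_{(z-R,z+R)} .
\]
\end{lemma}
\begin{proof}
By scaling, we may assume $z=0$ and $h_\ell=1$. Define
\[
\kappa(t):=1-t^2/p^2,\qquad\psi:=\kappa^2,\qquad n_j^2:=\int_{-p}^p\psi^j|v^{(j)}|^2 .
\]
First, we show $n_p\le\lambda_pn_{p-1}$ with $\lambda_p^2:=128e^2$. By symmetry, it suffices to consider a span $T=(k,k+1)$ with $0\le k<p$. There, $v^{(p-1)}$ is affine with some slope $\sigma$. Let $M:=\kappa(k)\in(0,1]$. Since $|\kappa'|\le2/p$, we have $\kappa\ge M(1-1/p)$ on $(k,k+M/2)$. Hence
\[
\int_T\kappa^{2p-2}|v^{(p-1)}|^2\ge e^{-2}M^{2p-2}\,\sigma^2\,\frac{(M/2)^3}{12}=\frac{\sigma^2M^{2p+1}}{96e^2}.
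\]
On the other hand, $\int_T\kappa^{2p}\le\frac43M^{2p+1}$. For $k\le p/2$, this follows from $M\ge3/4$. For $k>p/2$, it follows from $|\kappa'|\ge1/p$ on $T$. Summation over the spans proves the claim.

Now let $1\le j<p$ and $g:=v^{(j)}$, which is Lipschitz continuous. Integration by parts and $\psi''\ge-4/p^2$ give
\[
\int\psi^{j-1}(\psi g'+j\psi'g)^2=n_{j+1}^2-j\int\psi^j\psi''g^2\le n_{j+1}^2+\frac{4j}{p^2}\,n_j^2 .
\]
No boundary terms occur since $\psi(\pm p)=0$. Another integration by parts yields
\[
n_j^2=-\int\psi^{j-1}v^{(j-1)}(\psi g'+j\psi'g)\le n_{j-1}\Big(n_{j+1}^2+\frac{4j}{p^2}\,n_j^2\Big)^{1/2}.
\]
By downward induction, $n_j\le\lambda_jn_{j-1}$ with $\lambda_j^2:=\lambda_{j+1}^2+4j/p^2\le128e^2+2$. So, $n_p\le c_1^pn_0$ with an absolute constant $c_1$.

Let $\theta\le1/2$ and $I:=(-\theta p,\theta p)$. Then $\kappa\ge3/4$ on $I$. We have $v^{(j)}(0)=0$ for $j<p$. Taylor's formula, Young's convolution inequality and $p!\ge(p/e)^p$ therefore give
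\[
\|v\|_I\le\frac{(\theta p)^p}{p!}\|v^{(p)}\|_I\le\big(\tfrac43ec_1\theta\big)^pn_0 .
\]
Since $p\ge2$, the last factor is at most $\frac12\theta^{3/2}$ if $\theta$ is a sufficiently small absolute constant.
\end{proof}

\subsection{Examples for mass-type smoothers}

Let $k<L$, $\phi\in L^2(\Omega)$ and $u\in V_L$. For a mass-type smoother, Theorem~\ref{thm:abslow}, Remark~\ref{rem:steps} and Lemma~\ref{lem:smoothers}(a) give
\begin{equation}\label{eq:lowmass}
(\phi,u)^2\lesssim K\,r^{L-k}\,\|u\|_\A^2\Big(\nu h_k^4\|\phi\|^2+\sup_{0\ne v\in V_k}\frac{(\phi,v)^2}{\|v\|_\A^2}\Big).
\end{equation}
We first apply this to coefficients that confine the coarse grid corrections to a subspace. Distances between functions are measured in $L^2(\Omega)$.

\begin{lemma}\label{lem:limit}
Let $k<L$, let $W\subset V_k$ be a subspace and let $u\in V_L\setminus W$. Let $\beta_n$ be coefficients with $\|u\|_{\beta_n}\to0$. Assume that all accumulation points of sequences $v_n\in V_k$ with $\|v_n\|_{\beta_n}\le1$ belong to $W$. Then, for all sufficiently large $n$,
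\[
K\gtrsim\frac{\dist(u,W)^2}{\nu\,r^{L-k}\,h_k^4\,\|\Delta u\|^2}
\]
holds for every mass-type smoother and every $\beta\ge\beta_n$ that equals $\beta_n$ on $\{u\ne0\}$.
\end{lemma}
\begin{proof}
Let $\phi$ be the difference of $u$ and its $L^2$-projection onto $W$. Then $(\phi,u)=\|\phi\|^2=\dist(u,W)^2$. Let $v_n$ maximize $(\phi,v)^2$ over all $v\in V_k$ with $\|\Delta v\|^2+\|v\|_{\beta_n}^2\le1$. This sequence is bounded and accumulates only in $W$, so $(\phi,v_n)\to0$. For large $n$ and $\beta$ as stated, the supremum in \eqref{eq:lowmass} is thus at most $h_k^4\|\phi\|^2$, and $\|u\|_\A^2\le2\|\Delta u\|^2$.
\end{proof}

The worst observation sets are thin neighborhoods of the zero set of a fine grid spline.

\begin{theorem}\label{thm:lowgen}
Let $z\in2h\mathbb Z$ and $\tau\ge8ph$ be such that $(z-\tau,z+\tau)\subset(0,1)$, and let $\Sigma:=\{x\in\Omega:|y-z|<\tau\}$. There are an open set $\omega\subset\Sigma$ and a number $\beta_0>0$ such that
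\[
K\gtrsim\frac{\tau\,p^3}{\nu h}
\]
for every mass-type smoother and every coefficient that equals $\beta_0\chi_\omega$ on $\Sigma$.
\end{theorem}
\begin{proof}
The closure of the layer $\Lambda:=Q\times(z,z+2h)$ is a union of elements of $\T_{L-1}$. We apply Lemma~\ref{lem:limit} with $k=L-1$ and $W:=\{v\in V_{L-1}:v=0\text{ on }\Lambda\}$.

\emph{Step 1: A function that is far from $W$.} Let $R:=2ph$, $I:=(z-R,z+R)$ and
\[
u_0:=\Pi_L\big[\Psi(x')\,(y-z)\,\zeta((y-z)/\tau)\big].
\]
By Lemma~\ref{lem:schoenberg}, $u_0$ vanishes outside of $\Sigma$, equals $y-z$ on $Q\times I$, and satisfies $\|\Delta u_0\|^2\lesssim1/\tau$. Let $v\in W$ and fix $x'\in Q$. Lemma~\ref{lem:frozen}, applied in the variable $y$, gives
\[
\theta^{3/2}\|u_0\|_I=\|u_0\|_{(z-\theta R,z+\theta R)}\le\|u_0-v\|_I+\tfrac12\theta^{3/2}\big(\|u_0\|_I+\|u_0-v\|_I\big).
\]
So, $\|u_0-v\|_I^2\gtrsim\|u_0\|_I^2\simeq R^3$. Integration over $Q$ shows $\dist(u_0,W)^2\gtrsim(ph)^3$.

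\emph{Step 2: Bending the zero set.} Let $u_1:=\sum_i(2+(-1)^{i_1})B_i$. The sum runs over the B-splines of level $L$ that do not vanish identically on $\Lambda$, and $i_1$ is the index in direction $x_1$. These B-splines have uniform knots and are supported in $\Sigma$. On $\Lambda$, we have $u_1=s(x_1)$, where $1\le s\le3$ and $s^{(p)}$ alternates between $(2/h)^p$ and $-(2/h)^p$ from span to span.

We set $u:=u_0-\alpha u_1$, where $\alpha\in(0,h/2)$ is so small that still $\|\Delta u\|^2\lesssim1/\tau$ and $\dist(u,W)^2\gtrsim(ph)^3$. The zero set of $u$ in $\Lambda$ is the graph $\Gamma:=\{(x',z+\alpha s(x_1)):x'\in Q\}$.

Every $v\in V_{L-1}$ that vanishes on $\Gamma$ belongs to $W$. Indeed, in an element of $\T_{L-1}$ in $\overline\Lambda$, the graph consists of two pieces $y=\sigma_1(x_1)$ and $y=\sigma_2(x_1)$, where $\sigma_1\ne\sigma_2$ are polynomials of exact degree $p$. Division with remainder in the variable $y$ shows that the polynomial representing $v$ on this element is divisible by $(y-\sigma_1)(y-\sigma_2)$. This product has degree $2p$ in $x_1$, so the polynomial is zero.

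\emph{Step 3: The coefficient.} Let $\omega_n:=\{x\in\Lambda:|u(x)|<1/n\}$ and $\beta_n:=n^2\chi_{\omega_n}$. Then $\|u\|_{\beta_n}^2\le|\omega_n|\le2/n$. If $\|v_n\|_{\beta_n}\le1$ and $v_n\to v$ in $V_{L-1}$ along a subsequence, then
\[
2\int_Qv(x',z+\alpha s(x_1))^2\,dx'=\lim n\int_{\omega_n}v_n^2=0 .
\]
Hence $v\in W$. Lemma~\ref{lem:limit} gives $K\gtrsim\tau(ph)^3/(\nu h^4)$ for $\omega:=\omega_n$ and $\beta_0:=n^2$ with $n$ large.
\end{proof}

The loss of robustness in the degree does not require a complicated set.

\begin{theorem}\label{thm:lowhalf}
There is an absolute constant $c_*\in(0,\frac1{16}]$ with the following property. Let $ph\le c_*$, $\omega:=\{x\in\Omega:y<\frac12\}$ and $\beta=\beta_0\chi_\omega$. If $\beta_0$ is sufficiently large, depending on $p$ and $h$, then $K\gtrsim p^4/\nu$ for every mass-type smoother.
\end{theorem}
\begin{proof}
Let $j$ be the smallest integer with $2^j\theta\ge8$. We set $c_*:=2^{-j-1}$ and $k:=L-j$. Then $R:=ph_k\le\frac12$ and $\theta R\ge8ph$. Let $W:=\{v\in V_k:v=0\text{ on }\omega\}$ and
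\[
u:=\Pi_L\Big[\Psi(x')\,\zeta\Big(\frac{y-1/2}{4ph}-1\Big)\Big].
\]
By Lemma~\ref{lem:schoenberg}, $u$ is supported in $\{0\le y-\frac12\le8ph\}$, and it equals one for $x'\in Q$ and $3ph\le y-\frac12\le5ph$. Moreover, $\|\Delta u\|^2\lesssim(ph)^{-3}$. For $v\in W$, Lemma~\ref{lem:frozen} with $z=\frac12$ gives $|(u,v)|\le\frac12\|u\|\|v\|$. So, $\dist(u,W)^2\ge\frac34\|u\|^2\gtrsim ph$. The result follows from Lemma~\ref{lem:limit} with $\beta_n:=n\chi_\omega$.
\end{proof}

The set in Theorem~\ref{thm:lowgen} is much thinner than an element. The next example shows that the logarithmic V-cycle bound also fails for resolved sets.

\begin{theorem}\label{thm:lowwave}
There is a union $\omega$ of elements of $\T_L$ such that, for $\beta=h^{-3}\chi_\omega$, the V-cycle with any mass-type smoother satisfies $K\gtrsim_ph^{-1/2}$.
\end{theorem}
\begin{proof}
Since $K\ge1$, we may assume that $L$ is large in terms of $p$. Let $k:=\lfloor L/2\rfloor$, $\lambda:=h_k\simeq h^{1/2}$ and $\alpha:=\lambda^{3/2}$. We fix a smooth $1$-periodic function $\sigma\ne0$ with $|\sigma|\le1$ that is orthogonal on $(0,1)$ to all polynomials of degree at most $p$. Define
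\[
s(x_1):=\sigma(x_1/\lambda),\quad\Lambda:=\{x:x'\in Q,\ |y-\tfrac12-\alpha s(x_1)|<h\},\quad F(v):=\frac1{2h\alpha}\int_\Lambda s\,v .
\]
Let $\omega$ be the union of the elements of $\T_L$ that meet $\Lambda$. Since $|\alpha s'|\lesssim_p1$, we have $|y-\frac12-\alpha s|\lesssim_ph$ on $\omega$, and $|\omega|\lesssim_ph$.

The Cauchy-Schwarz inequality gives $F(v)^2\lesssim h^2\alpha^{-2}\|v\|_\beta^2\lesssim\lambda\|v\|_\A^2$. For $v\in V_k$, we have $\int_Qs(x_1)v(x',y)\,dx'=0$ for each fixed $y$. Subtracting these integrals and using an inverse inequality, we obtain
\[
|F(v)|\le\int_Q\max_{|y-1/2|\le\lambda}|\partial_yv|\,dx'\lesssim_p\lambda^{-3/2}\|v\|\qquad\forall\,v\in V_k .
\]
So, there is $\phi\in V_k$ with $(\phi,\cdot)=F$ on $V_k$ and $\|\phi\|^2\lesssim_p\lambda^{-3}$. For this $\phi$, the bracket in \eqref{eq:lowmass} is $\lesssim_p\lambda$.

We choose $u:=u_0-u_1$, where
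\[
u_0:=\Pi_k\big[\Psi(x')(y-\tfrac12)\zeta(2y-1)\big],\qquad u_1:=\Pi_L\big[\alpha s(x_1)\Psi(x')\zeta((y-\tfrac12)/\lambda)\big].
\]
Lemma~\ref{lem:schoenberg} gives $\|\Delta u_0\|\lesssim1$, $\|\Delta u_1\|^2\lesssim_p\alpha^2\lambda^{-3}=1$ and $\|u_1\|^2\lesssim_p\alpha^2\lambda=\lambda^4$. On $\omega$, it gives $u_0=y-\frac12$ and $|u_1-\alpha s|\lesssim_ph$. Hence $|u|\lesssim_ph$ on $\omega$, and $\|u\|_\A\lesssim_p1$. Finally, $(\phi,u_0)=F(u_0)=|Q|\int_0^1\sigma^2$ and $|(\phi,u_1)|\lesssim_p\lambda^{1/2}$. So, $(\phi,u)\gtrsim_p1$, and \eqref{eq:lowmass} with $r=1$ yields $K\gtrsim_p1/\lambda$.
\end{proof}

\subsection{An example for block Gauss-Seidel smoothers}

For local smoothers, a flat observation set suffices. We choose it such that it avoids the vertices of all grids.

\begin{theorem}\label{thm:lowGS}
Let $\omega$ be the union of the elements of $\T_L$ that meet $\Gamma:=\{x\in\Omega:x_1-x_2=\frac13\}$, and let $\beta=h^{-3}\chi_\omega$. For $r\in\{1,2,3\}$ and every block Gauss-Seidel smoother, we have $K\gtrsim_p(4/r)^{L/3}$.
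\end{theorem}
\begin{proof}
Fix a nonempty relatively open set $\Gamma_0\subset\Gamma$ whose closure lies in $\Omega$. Choose $k$, depending only on $b$, such that all closed cubes of side at most $bh_k$ that meet $\Gamma_0$ lie in $\Omega$. Since $K\ge1$, we may assume that $L$ is large. As $V_k$ is finite-dimensional, there is $\psi\in C_c^\infty(\Gamma_0)$, $\psi\ne0$, such that
\[
F(v):=\int_\Gamma\psi\,\partial_1v
\]
vanishes on $V_k$. We apply Theorem~\ref{thm:abslow} with the steps from Remark~\ref{rem:steps} and Lemma~\ref{lem:smoothers}(b). Only blocks on levels $\ell>k$ whose cube meets $\Gamma_0$ contribute to $\Theta$. Let $W$ be such a block.

\emph{Step 1: Locking on a block.} We claim that
\begin{equation}\label{eq:lock}
\|\partial_1w\|_{L^2(\Gamma)}\lesssim_ph_\ell^{-1}\|w\|_{L^2(\Gamma)}\qquad\forall\,w\in W .
\end{equation}
After scaling by $2^\ell$ and an integer translation, $w$ is a compactly supported spline on the integer grid, and $\Gamma$ becomes $\{x_1-x_2=t\}$ with $t\in\frac13\mathbb Z\setminus\mathbb Z$. Only finitely many configurations of block and hyperplane occur. Both sides of \eqref{eq:lock} are seminorms on a finite-dimensional space. So, it suffices to show that $w=0$ on $\Gamma$ implies $\partial_1w=0$ on $\Gamma$.

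If $d=3$, we fix $x_3$. The line $x_1-x_2=t$ contains no vertex, so it passes from one grid square to the next through the interior of an edge. Suppose that $w$ vanishes on one of these squares. By $C^{p-1}$ continuity, on the next square it has the form $(x_1-i)^p\pi(x_2)$ or $(x_2-i)^p\pi(x_1)$ with $i\in\mathbb Z$ and a polynomial $\pi$. Since $w$ vanishes on a segment of the line in that square, $\pi=0$. Starting outside of the support, we conclude that $w$ vanishes on all squares met by the line. This proves \eqref{eq:lock}.

\emph{Step 2: The sum $\Theta$.} The trace and Friedrichs inequalities on the cube of the block give $\|w\|_{L^2(\Gamma)}^2\lesssim_ph_\ell^3\|\Delta w\|^2$. An inverse inequality on the elements of $\T_L$ gives $\|w\|_{L^2(\Gamma)}^2\lesssim_ph^{-1}\|w\|_\omega^2=h^2\|w\|_\beta^2$. Together with \eqref{eq:lock}, we obtain
\[
F(w)^2\lesssim_ph_\ell^{d-1}\|\partial_1w\|^2_{L^2(\Gamma)}\lesssim_ph_\ell^{d-1}\min\{h_\ell,h^2h_\ell^{-2}\}\,\|w\|_\A^2 .
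\]
The number of contributing blocks on level $\ell$ is $\lesssim_ph_\ell^{1-d}$, and each is visited at most $2\nu r^{L-\ell}$ times. With $j=L-\ell$, this shows
\[
\Theta\lesssim_p\sum_{j=0}^Lr^j\min\{2^{j-L},4^{-j}\}\lesssim(r/4)^{L/3}.
\]

\emph{Step 3: The test function.} We extend $\psi$ to a function in $C_c^\infty(\Omega)$ and set $g:=(x_1-x_2-\frac13)\psi$ and $u:=\Pi_Lg$. By Lemma~\ref{lem:schoenberg}, $\|\Delta u\|\lesssim_p1$ and $|u|\lesssim_ph$ on $\omega$. Since $|\omega|\lesssim h$, we have $\|u\|_\A\lesssim_p1$.

As $L\to\infty$, the functions $u$ converge to $g$ uniformly and stay bounded in $H^2(\Omega)$. So, they converge weakly in $H^2(\Omega)$, and $F(u)\to F(g)=\int_\Gamma\psi^2>0$. Theorem~\ref{thm:abslow} gives $1\lesssim_pK\Theta$ for large $L$, which finishes the proof.
\end{proof}

\subsection{The overall convergence results}

In the suprema below, the smoother may be chosen in any way for each coefficient, as long as $\nu$ and $c_S$, or $\nu$ and $b$, are kept fixed.

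\begin{corollary}\label{cor:mass}
Consider the standard cycle with index $r$ and a mass-type smoother, on uniform grids on $(0,1)^d$, $d\in\{2,3\}$. Let $p\ge2$, $ph\le c_*$ and $1\le\nu\le p^4$.
\begin{enumerate}
\item[(a)] We have $\sup_\beta K\simeq p^3/(\nu h)$. The supremum can be taken over all bounded $\beta\ge0$, or only over $\beta=\beta_0\chi_\omega$ with open sets $\omega$.
\item[(b)] For each $p$, there is an open set $\omega$, independent of $L$, such that $\sup_{\beta_0}K\gtrsim p^3/(\nu hL^2)$ for $\beta=\beta_0\chi_\omega$ and all sufficiently large $L$.
\item[(c)] For $\beta=\beta_0\chi_{\{x_d<1/2\}}$ and $r\ge2$, we have $\sup_{\beta_0}K\simeq p^4/\nu$.
\end{enumerate}
The constants depend only on $d$, $r$ and $c_S$.
\end{corollary}
\begin{proof}
The upper bounds are given by Theorem~\ref{thm:upmass}. The lower bound in (a) is Theorem~\ref{thm:lowgen} with $z=\tau=\frac12$, and the one in (c) is Theorem~\ref{thm:lowhalf}.

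For (b), let $\tau_L:=1/(4L^2)$. For large $L$, we have $\tau_L\ge8ph_L$, and there is $z_L\in2h_L\mathbb Z$ with $(z_L-\tau_L,z_L+\tau_L)\subset(\frac1{L+1},\frac1L)$. The corresponding slabs $\Sigma$ are pairwise disjoint. We take for $\omega$ the union of the sets that Theorem~\ref{thm:lowgen} provides in these slabs.
\end{proof}

\begin{corollary}\label{cor:GS}
Consider a block Gauss-Seidel smoother on uniform grids on $(0,1)^d$, $d\in\{2,3\}$, with $p\ge2$ and $ph\le1/16$. For the standard cycle with index $r$, we have
\[
\sup_\beta K\simeq_p
\begin{cases}
h^{-(2-\log_2r)/3}&\text{for }r=1,2,3,\\
1&\text{for }r\ge4 .
\end{cases}
\]
The supremum can be taken over all resolved $\beta\ge0$, or only over $\beta=\beta_0\chi_\omega$ with unions $\omega$ of elements of $\T_L$. The over-relaxed cycle satisfies $K\lesssim_p1$ for all resolved $\beta$, and one such cycle takes $\lesssim_p\dim V_L$ operations.
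\end{corollary}
\begin{proof}
We combine Theorems~\ref{thm:upres} and~\ref{thm:lowGS} with $K\ge1$. The over-relaxed cycle has $\gamma=5$ and visits level $\ell$ only $3^{L-\ell}$ times. Since $3<2^d$, its cost is $\lesssim_p\sum_\ell3^{L-\ell}2^{d\ell}\lesssim2^{dL}$.
\end{proof}

\begin{remark}
Two questions are not settled here. For the V-cycle with mass-type smoothers, fixed $p$ and resolved coefficients, Theorems~\ref{thm:upres} and~\ref{thm:lowwave} only place the worst case of $K$ between $h^{-1/2}$ and $h^{-2/3}$. Moreover, the constants in Corollary~\ref{cor:GS} depend on $p$. Theorem~\ref{thm:lowhalf} shows that, for the standard cycle, a fixed number of mass-type smoothing steps cannot remove this dependence.
\end{remark}

\end{document}
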